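\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\A}{\mathsf A}
\newcommand{\D}{\mathsf D}
\newcommand{\G}{\mathsf G}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\scc}{\mathsf c}

\title{Training Fixed-width Neural SDE Models without Convexity:\\ a Subexponential Algorithm and a Matching Lower Bound under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
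The convergence rates known for sample-wise backpropagation in neural stochastic differential equation models rest on a convexity assumption. We determine the worst-case cost of training without it. The model has fixed width $p$, a fixed number $m$ of bounded parameters per layer, state-independent uniformly elliptic noise, and a drift and running cost with $s\ge1$ derivatives. The data have a fixed number of labels, and the input densities and the loss are sufficiently smooth. We give a deterministic algorithm that reaches the global infimum of the objective within $\eps$ in time $\exp(\eps^{-p/(p+2s+1)}\operatorname{polylog}(1/\eps))$. For $m\ge p$ the problem is NP-hard, already for one neuron with one parameter per layer. Under the Exponential Time Hypothesis (ETH), our running time is then optimal up to the logarithmic factor in the exponent. Under the same conditions, the model without noise requires an exponent of at least $p/(p+2s-1)$, so noise makes worst-case global training strictly cheaper. For analytic coefficients and input densities the algorithm runs in quasi-polynomial time.

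\medskip\noindent\textbf{Keywords:} Neural stochastic differential equation model; Stochastic optimal control; Global optimization; Computational complexity.
\end{abstract}

\section{Introduction}

A neural stochastic differential equation (Neural SDE) model is the continuous-depth limit of a residual network that receives Gaussian noise in every layer \cite{kong,liu,tzen}. Without the noise it reduces to a Neural ODE \cite{chen}. The noise was introduced to quantify uncertainty and to improve robustness, but it also changes the problem that training has to solve.

Archibald, Bao, Cao and Zhang \cite{abcz} treat training as a stochastic optimal control problem (SOCP) whose control, the sequence of weights, is deterministic. Their sample-wise backpropagation method solves the adjoint equation along one path per iteration. For $N$ layers and $K$ iterations, the mean square error $O(N/K+1/N)$ was proved in \cite{abcs}. Sheng, Song, Peng and Dong \cite{sheng} improved it to $O(N/K+1/N^2)$ by a higher-order backward scheme. Sun and Bao \cite{sunbao} obtained $O(1/K+1/N^2)$ with batches, and Han and Xu \cite{hanxu} extended the method to fractional noise. The three bounds above assume strong convexity of the objective, or strong monotonicity of its gradient, which a nonlinear network need not satisfy. Local methods have also been analysed without convexity \cite{abcs,jiliu}. We know of no result that determines the cost of reaching the global optimum.

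Existing complexity results do not settle this question. The hardness theorems for shallow networks \cite{blum,froese,goel} let the input dimension or the width grow. Here the width is fixed, and the whole model consists of a few smooth functions of a fixed number of variables. In fixed dimension, stochastic control by \emph{feedback} can be solved to accuracy $\eps$ in time polynomial in $1/\eps$; see \cite{chow} for discrete time. Weights, however, cannot react to the state. The nearest results are due to Papadimitriou and Tsitsiklis, who proved NP-hardness for unobserved finite Markov decision processes \cite{pt87} and for a continuous team decision problem \cite{pt86}. Those instances use arbitrary transition matrices or cost tables, whereas a Neural SDE smooths its law at every instant.

In this paper we find the complexity of the SOCP without convexity. Let $p$ be the width, $m$ the number of parameters per layer and $s$ the number of derivatives of the coefficients, all fixed, and put
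\begin{equation}\label{beta}
\beta=\frac{p}{p+2s+1}.
\end{equation}
Assumption \ref{ass} below asks for bounded weights, state-independent uniformly elliptic noise, a fixed number of labels, and sufficiently smooth loss and input densities. Under it we prove the following.
\begin{enumerate}
\item Weights that are globally optimal within $\eps$ can be computed in time $\exp(\eps^{-\beta}\operatorname{polylog}(1/\eps))$, with the diffusion trained together with the drift (Theorem \ref{thm:upper}). For analytic models, which include $\tanh$ networks with Gaussian inputs and squared loss, the time is quasi-polynomial (Corollary \ref{cor:analytic}).
\item If $m\ge p$, there is no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$, and under ETH the exponent $\beta$ cannot be lowered (Theorem \ref{thm:lower}). This includes the scalar setting of \cite{sheng}, where $s=2$ gives $\beta=1/6$.
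\item If $m\ge p$ and the noise is removed, then under ETH the exponent is at least $p/(p+2s-1)>\beta$ (Theorem \ref{thm:ode}).
\end{enumerate}
These are worst-case statements. The algorithm is not a gradient method, and we make no claim about its practical speed.

The algorithm works with the Fokker--Planck form of the SOCP, as in \cite{borzi}. It builds the network by repeatedly joining blocks of layers and discarding redundant blocks. Trimming a dynamic program goes back to \cite{ibarra}. In partially observed planning, covering numbers of sets of laws are used in \cite{hsu}, and a quasi-polynomial algorithm with an ETH lower bound is given in \cite{gmr}. Two further steps lead to \eqref{beta}. First, we compare blocks through both the forward and the backward equation, so that the loss is a \emph{product} of two covering radii. This adapts the principle of adjoint error correction \cite{pierce}. Second, we cover the high frequencies of both solutions by Maurey's sampling argument \cite{pisier}, whose use in enumeration algorithms is illustrated in \cite{barman}. For the lower bound, we make the high Fourier modes of the law record which weights were used recently. The objective then reproduces the Motzkin--Straus quadratic program \cite{ms}.

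Section \ref{sec:method} describes the model and the algorithm. Section \ref{sec:conv} proves the error and time bounds. Section \ref{sec:hard} constructs the examples that give the lower bounds.

\section{A global training method for Neural SDE}\label{sec:method}

\subsection{Neural SDE and stochastic optimal control}

A stochastic network of depth $N$ and step $h=1/N$ propagates its state by
\begin{equation}\label{net}
X_{n+1}=X_n+h\,b(X_n,u_n)+\sigma(u_n)\Delta W_n .
\end{equation}
Its continuous-depth model is
\begin{equation}\label{sde}
\mathrm dX_t=b(X_t,u_t)\dd t+\sigma(u_t)\dd W_t,\qquad 0\le t\le1 .
\end{equation}
Here $X_t\in\R^p$, and $W$ is a Brownian motion in $\R^p$, independent of the input $X_0$ and its label $\Gamma$. The objective is
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^1r(X_t,u_t)\dd t+\Phi(X_1,\Gamma)\Big].
\end{equation}
The admissible set $\mathcal K$ consists of all measurable functions $u:[0,1]\to[0,1]^m$. We write $J^*=\inf_{\mathcal K}J$ and $a=\sigma\sigma^\top$.

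Fix integers $p,m,s,L\ge1$ and a constant $B$.

\begin{assumption}\label{ass}
The derivatives named below exist and are continuous.
\begin{itemize}
\item[(a)] The $x$-derivatives of $b$ of orders $0,\dots,s$ are bounded by $B$. Those of $r$ of orders $0,\dots,s$, and those of $\Phi$ of orders $0,\dots,s+2$, are bounded by $B(1+|x|)^2$.
\item[(b)] The functions $b,r,\sigma$ are Lipschitz in $u$ with constant $B(1+|x|)^2$.
\item[(c)] $B^{-1}I\preceq a(u)\preceq BI$ for all $u$.
\item[(d)] $\Gamma\in\{1,\dots,L\}$ and $\mathbb P(X_0\in\mathrm dx,\Gamma=\gamma)=\varrho_\gamma(x)\dd x$. The derivatives of $\varrho_\gamma$ of orders $0,\dots,s+1$ are bounded by $Be^{-|x|}$.
\end{itemize}
\end{assumption}

We take $B\ge1$ large enough that the standard Gaussian density satisfies (d).

A \emph{training algorithm} is a Turing machine that receives a rational $\eps>0$. It may request values of $b,\sigma,r,\Phi,\varrho_\gamma$ at rational points, paying for each digit. For every model satisfying Assumption \ref{ass}, it must list the rational breakpoints and values of a step function $u\in\mathcal K$ such that
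\[
J(u)\le J^*+\eps .
\]

In Sections \ref{sec:method} and \ref{sec:conv}, $\eps$ is small and we use the following notation:
\begin{itemize}
\item $C$: a constant depending only on $p,m,s,L,B$.
\item $\Lambda$: a quantity of the form $C\log^C(1/\eps)$. Like $C$, it may change from line to line.
\item \emph{negligible}: $O(\eps^c)$ for every $c>0$.
\end{itemize}

\subsection{Discretization of the control problem}

Let $R=\lceil\log^2(1/\eps)\rceil$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on the unit ball and supported in the ball of radius two. Multiply $b,r,\Phi,\varrho_\gamma$ by $\chi(x/R)$ and regard the products as functions on the torus $(\R/2\pi R\mathbb Z)^p$. By (a), (c) and (d), the variable $\sup_t|X_t|$ has exponential tails uniformly in $u$. Hence this changes $J$ negligibly, uniformly on $\mathcal K$.

Functions on the torus take values in $\R^L$, with one component for each label; $r$ is repeated in every component. Let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product and $\|f\|_i=\|(1-\Delta)^{i/2}f\|_{L^2}$. We write $\|\cdot\|_{i\to j}$ for the corresponding operator norms. Let $\Pi_k$ be the projection onto frequencies of modulus at most $k$. Set $\bar k=\eps^{-2}$ and $\Pi=\Pi_{\bar k}$, and let $\mathcal H$ be the range of $\Pi$. Its dimension is polynomial in $1/\eps$. On $\mathcal H$ define
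\[
\A_u=\tfrac12a(u):\nabla^2,\qquad \D_u=\Pi\,b(\cdot,u)\cdot\nabla,\qquad r_u=\Pi r(\cdot,u).
\]
Multiplication by $b$ is bounded on $H^i$ for integers $|i|\le s$, by the Leibniz rule and duality. Therefore
\begin{equation}\label{ops}
\|\D_u\|_{i+1\to i}+\|\D_u^*\|_{i\to i-1}\le C\quad(|i|\le s),\qquad
\|\Pi\Phi\|_{s+2}+\|r_u\|_s+\|\Pi\varrho\|_{s+1}\le\Lambda .
\end{equation}
Also $\|\A_u\|_{i+2\to i}\le C$ for all $i$. The forward and backward equations are
\begin{equation}\label{fb}
\begin{aligned}
\dot\rho_t&=(\A_{u_t}+\D_{u_t}^*)\rho_t,&\rho_0&=\Pi\varrho,\\
-\dot V_t&=(\A_{u_t}+\D_{u_t})V_t+r_{u_t},\qquad&V_1&=\Pi\Phi,
\end{aligned}
\end{equation}
and the discretized objective is
\[
\bar J(u)=\langle\rho_0,V_0\rangle=\int_0^1\langle\rho_t,r_{u_t}\rangle\dd t+\langle\rho_1,V_1\rangle .
\]

For $t<t'$, let $P_{t,t'}$ be the propagator of the homogeneous backward equation. Its adjoint propagates $\rho$. The propagator without drift is $\G_{t,t'}=\exp(\frac12\Sigma:\nabla^2)$, where $\Sigma=\int_t^{t'}a(u_\tau)\dd\tau$. With $\theta=t'-t$, ellipticity gives
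\begin{equation}\label{heat}
\|\G_{t,t'}\|_{i\to i}\le1,\qquad
\|\G_{t,t'}\|_{i\to i+1}\le C\theta^{-1/2},\qquad
\|\G_{t,t'}\|_{i\to i+2}\le C\min(\theta^{-1},\bar k^2).
\end{equation}

\begin{lemma}\label{lem:prop}
There is a constant $C_1\ge1$ such that, for every control, $P=P_{t,t'}$ and its adjoint satisfy
\[
\|P\|_{i\to i}\le1+C_1\sqrt\theta\quad(i=-1,0,1),\qquad
\|P\|_{-1\to1}\le C_1/\theta,\qquad \|P-I\|_{1\to-1}\le C_1\theta .
\]
\end{lemma}

\begin{proof}
Iterating Duhamel's formula gives
\[
P=\G_{t,t'}+\sum_{j\ge1}\int_{t<t_1<\dots<t_j<t'}\G_{t,t_1}\D_{u_{t_1}}\G_{t_1,t_2}\cdots\D_{u_{t_j}}\G_{t_j,t'}\dd t_1\cdots\mathrm dt_j .
\]
For $i=0,1$, group each $\D$ with the $\G$ on its left. For $i=-1$, group it with the $\G$ on its right. By \eqref{ops} and \eqref{heat}, a pair whose heat factor has duration $\tau$ has norm at most $C\tau^{-1/2}$ on $H^i$. The $j$th term is thus at most $(C\sqrt\theta)^j/\sqrt{j!}$, which proves the first bound.

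For $i=0,1$, estimating the rightmost heat factor from $H^{i-1}$ to $H^i$ gives $\|P\|_{i-1\to i}\le C\theta^{-1/2}$. Applying this on the two halves of $[t,t']$ proves the second bound. The third follows from $P-I=\int_t^{t'}(\A_{u_\tau}+\D_{u_\tau})P_{\tau,t'}\dd\tau$. The list of bounds is invariant under taking adjoints.
\end{proof}

In particular $\|\rho_t\|_0+\|V_t\|_0\le\Lambda$. Let $N=2^{\ell_*}$ be the least power of two above $\eps^{-10}$, and let $h=1/N$ and $\mathcal U=\{0,h,\dots,1\}^m$. Let $\mathcal K_N$ be the set of controls that take a constant value in $\mathcal U$ on each interval $[nh,(n+1)h)$.

\begin{lemma}\label{lem:disc}
We have $\sup_{\mathcal K}|J-\bar J|\le\Lambda\eps^2$ and $\min_{\mathcal K_N}\bar J\le J^*+\Lambda\eps^2$.
\end{lemma}

\begin{proof}
Let $U$ solve the backward equation on the torus without the projection $\Pi$. By the Feynman--Kac formula, $J-\langle\varrho,U_0\rangle$ is negligible. Since $a$ does not depend on $x$, testing the equation with $(1-\Delta)U$ gives $\sup_t\|U_t\|_1^2+\int_0^1\|U_t\|_2^2\dd t\le\Lambda$. Differentiating $\langle\rho_t,U_t\rangle$ yields
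\[
\langle\varrho,U_0\rangle-\bar J=\langle\varrho,(I-\Pi)U_0\rangle+\int_0^1\langle\rho_t,b\cdot\nabla(I-\Pi)U_t\rangle\dd t .
\]
The right side has modulus at most $\Lambda/\bar k$, which proves the first claim.

Now take $u\in\mathcal K$ and modify it on one time step after another. Let $\rho$ be the forward state at the beginning of the current step and $V$ the backward state at its end. Neither depends on the control in that step. Since $\|\A_u+\D_u\|_{0\to0}\le C\bar k^2$, the dependence of $\bar J$ on that control has the form
\[
\text{constant}+\int_{nh}^{(n+1)h}\langle\rho,(\A_{u_t}+\D_{u_t})V+r_{u_t}\rangle\dd t+O(\Lambda h^2\bar k^4).
\]
The integrand is $\Lambda\bar k^2$-Lipschitz in $u_t$. Replace the control on this step by a point of $\mathcal U$ nearest to a minimizer of the integrand. The objective increases by at most $\Lambda h^2\bar k^4$. The total increase is at most $\Lambda h\bar k^4\le\Lambda\eps^2$.
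\end{proof}

For $u\in\mathcal U$, Riemann sums with polynomially many evaluations give rational approximations of $a(u),\D_u,r_u,\Pi\Phi,\Pi\varrho$ in the trigonometric basis, with error below any prescribed power of $\eps$. The Sobolev norms on $\mathcal H$ are equivalent up to powers of $\bar k$. So for a high enough power, these approximations preserve \eqref{ops}, \eqref{heat} and Lemma \ref{lem:prop}, and change $\bar J$ on $\mathcal K_N$ by at most $\eps^2$. We use them from now on. No further evaluation of the coefficients is needed.

\subsection{Forward-backward pruning}

A \emph{net system} with radii $\eta_1,\eta_2$ consists of four finite subsets $\mathcal N_\rho,\mathcal N_\rho',\mathcal N_V,\mathcal N_V'$ of $\mathcal H$ with the following property. For every $u\in\mathcal K_N$ and all grid times $t\ne t'$, the solutions of \eqref{fb} satisfy
\begin{equation}\label{nets}
\begin{aligned}
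\operatorname{dist}_1(\rho_t,\mathcal N_\rho)&\le\eta_1,&\qquad
\operatorname{dist}_{-1}\Big(\frac{\rho_{t'}-\rho_t}{t'-t},\mathcal N_\rho'\Big)&\le\eta_1,\\
\operatorname{dist}_1(V_t,\mathcal N_V)&\le\eta_2,&
\operatorname{dist}_{-1}\Big(\frac{V_t-V_{t'}}{t'-t},\mathcal N_V'\Big)&\le\eta_2 .
\end{aligned}
\end{equation}
Here $\operatorname{dist}_i$ is the distance in $\|\cdot\|_i$. The \emph{size} of the system is the largest of the four cardinalities. A \emph{key} is a tuple
\[
(\hat\rho,\hat\rho',\hat V,\hat V',\hat U)\in\mathcal N_\rho\times\mathcal N_\rho'\times\mathcal N_V\times\mathcal N_V'\times\mathcal N_V .
\]
It is a guess of the incoming density of a block of layers, the mean forward velocity, the value function at the end of the block, the mean backward velocity, and the value function at its beginning.

A \emph{block of level $\ell$} is a sequence $w\in\mathcal U^{2^\ell}$, viewed as a control of duration $\theta_\ell=2^\ell h$. Solving the backward equation across it defines an affine map $T_w$, with linear part $P_w$. Concatenation satisfies $T_{w_1w_2}=T_{w_1}\circ T_{w_2}$.

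Put $C_2=C_1+2$, $\sa_0=\sbb_0=0$ and
\begin{equation}\label{rec}
\sa_\ell=(1+C_1\sqrt{\theta_\ell})\,\sa_{\ell-1}+4C_2,\qquad
\sbb_\ell=\sbb_{\ell-1}+C_1\sa_{\ell-1}+4C_2 .
\end{equation}
A block $w$ of level $\ell\ge1$ \emph{fits} a key if
\begin{equation}\label{tests}
\begin{aligned}
\|P_w^*\hat\rho-\hat\rho-\theta_\ell\hat\rho'\|_{-1}&\le(\sa_\ell-2C_2)\theta_\ell\eta_1,\\
\|T_w\hat V-\hat V-\theta_\ell\hat V'\|_{-1}&\le(\sa_\ell-2C_2)\theta_\ell\eta_2,\\
\|T_w\hat V-\hat U\|_1&\le(\sbb_\ell-2C_2)\eta_2 .
\end{aligned}
\end{equation}

\begin{algorithm}[ht]
\caption{Global training by forward-backward pruning}\label{alg}
\begin{algorithmic}[1]
\State Construct a net system and set $\mathcal W_0=\mathcal U$.
\For{$\ell=1,\dots,\ell_*$}
\State Set $\mathcal W_\ell=\emptyset$ and form all concatenations $w_1w_2$ with $w_1,w_2\in\mathcal W_{\ell-1}$.
\State For each key, if some concatenation fits it, add to $\mathcal W_\ell$ a fitting one minimizing $\langle\hat\rho,T_w\hat V\rangle$.
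\EndFor
\State Return an element of $\mathcal W_{\ell_*}$ minimizing $\bar J$.
\end{algorithmic}
\end{algorithm}

Exact arithmetic is not required. The three comparisons in \eqref{tests} may be made with errors $\theta_\ell\eta_1$, $\theta_\ell\eta_2$ and $\eta_2$, and each minimization at level $\ell$ with error $\theta_\ell\eta_1\eta_2$. The analysis allows for these errors.

\section{Convergence analysis}\label{sec:conv}

\subsection{The error of pruning}

The algorithm has $N$ layers to choose, yet its error grows only logarithmically in $N$ and is proportional to the product of the two radii.

\begin{proposition}\label{prop:prune}
The output $u$ of Algorithm \ref{alg} satisfies
\[
\bar J(u)\le\min_{\mathcal K_N}\bar J+C\ell_*^4\eta_1\eta_2 .
\]
\end{proposition}

\begin{proof}
Let $\rho_t,V_t$ solve \eqref{fb} for a minimizer of $\bar J$ on $\mathcal K_N$. For a dyadic interval $[t,t']$ of length $\theta=\theta_\ell$ and a block $w$ of level $\ell$, define
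\[
e(w)=P_w^*\rho_t-\rho_{t'},\qquad f(w)=T_wV_{t'}-V_t,\qquad g(w)=\langle\rho_t,f(w)\rangle .
\]
On $[0,1]$ we have $g(w)=\bar J(w)-\min\bar J$. Set $\scc_0=0$ and $\scc_\ell=\scc_{\ell-1}+\sa_{\ell-1}\sbb_{\ell-1}+4\sa_\ell+1$. We claim that, for each dyadic interval of level $\ell$, some $w\in\mathcal W_\ell$ satisfies
\begin{equation}\label{inv}
\|e(w)\|_{-1}\le\sa_\ell\theta\eta_1,\quad
\|f(w)\|_{-1}\le\sa_\ell\theta\eta_2,\quad
\|f(w)\|_1\le\sbb_\ell\eta_2,\quad
g(w)\le\scc_\ell\theta\eta_1\eta_2 .
\end{equation}
At level zero, the value of the minimizer on the interval gives $e=f=g=0$.

Let $\ell\ge1$. Choose $w_1,w_2\in\mathcal W_{\ell-1}$ satisfying \eqref{inv} on the two halves, with errors $e_j,f_j,g_j$, and put $w'=w_1w_2$. The definitions give
\[
e(w')=P_{w_2}^*e_1+e_2,\qquad f(w')=f_1+P_{w_1}f_2,\qquad g(w')=g_1+g_2+\langle e_1,f_2\rangle .
\]
By Lemma \ref{lem:prop} and \eqref{rec},
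\begin{equation}\label{concat}
\begin{aligned}
\|e(w')\|_{-1}&\le(\sa_\ell-4C_2)\theta\eta_1,&\quad \|f(w')\|_{-1}&\le(\sa_\ell-4C_2)\theta\eta_2,\\
\|f(w')\|_1&\le(\sbb_\ell-4C_2)\eta_2,& g(w')&\le(\scc_{\ell-1}+\sa_{\ell-1}\sbb_{\ell-1})\theta\eta_1\eta_2 .
\end{aligned}
\end{equation}
The third inequality uses the smoothing bound $\|P_{w_1}f_2\|_1\le(2C_1/\theta)\|f_2\|_{-1}$. The fourth uses $|\langle e_1,f_2\rangle|\le\|e_1\|_{-1}\|f_2\|_1$.

By \eqref{nets}, there is a key whose five entries approximate
\[
\rho_t,\qquad(\rho_{t'}-\rho_t)/\theta,\qquad V_{t'},\qquad(V_t-V_{t'})/\theta,\qquad V_t .
\]
Denote the three vectors inside the norms in \eqref{tests} by $\hat e(w),\hat f(w),\tilde f(w)$. For every block $w$,
\[
e(w)-\hat e(w)=(P_w^*-I)(\rho_t-\hat\rho)+\theta\hat\rho'-(\rho_{t'}-\rho_t).
\]
The analogous identity holds for $f-\hat f$, and $f(w)-\tilde f(w)=P_w(V_{t'}-\hat V)+\hat U-V_t$. Lemma \ref{lem:prop} therefore gives
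\[
\|e-\hat e\|_{-1}\le C_2\theta\eta_1,\qquad\|f-\hat f\|_{-1}\le C_2\theta\eta_2,\qquad\|f-\tilde f\|_1\le C_2\eta_2 .
\]
Together with \eqref{concat}, this shows that $w'$ is accepted for this key. It also shows that every accepted block satisfies the first three inequalities in \eqref{inv}, as well as $\|\hat e\|_{-1}\le\sa_\ell\theta\eta_1$.

Let $w$ be the block stored for the key. We have the identity
\begin{align*}
g(w)-g(w')={}&\langle\hat\rho,T_w\hat V-T_{w'}\hat V\rangle+\langle\rho_t-\hat\rho,f(w)-f(w')\rangle\\
&+\langle\hat e(w)-\hat e(w'),V_{t'}-\hat V\rangle .
\end{align*}
The first term is at most $\theta\eta_1\eta_2$ by the choice of $w$. Each of the others is at most $2\sa_\ell\theta\eta_1\eta_2$, by the duality of $H^1$ and $H^{-1}$. This proves \eqref{inv}.

Finally, $\sum_\ell\sqrt{\theta_\ell}\le C$. Hence $\sa_\ell\le C\ell$, $\sbb_\ell\le C\ell^2$ and $\scc_\ell\le C\ell^4$.
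\end{proof}

\subsection{Construction of the nets}

Smoothness alone would give radii $k^{-s}$ and $k^{-s-1}$ from about $k^p$ Fourier coefficients. We gain a further factor $k^{-p/2}$ in each radius. The reason is that all solutions lie close to the convex hull of one small set.

\begin{lemma}\label{lem:dict}
There is a set $\mathcal D\subset\mathcal H\setminus\{0\}$ of at most $e^\Lambda$ vectors, which can be listed in time $e^\Lambda$, with the following property. Let $u\in\mathcal K_N$, and let $(f,i)$ be one of the pairs
\[
(V_t,\ s+2),\qquad\Big(\frac{V_t-V_{t'}}{t'-t},\ s\Big),\qquad(\rho_t,\ s+1),\qquad\Big(\frac{\rho_{t'}-\rho_t}{t'-t},\ s-1\Big).
\]
Then $f=\sum_{g\in\mathcal D}c_gg+f'$, where $\sum_g|c_g|\,\|g\|_i\le\Lambda$ and $\|f'\|_i\le\eps$.
\end{lemma}

\begin{proof}
Expand $V_t=\sum_{j\ge0}V_t^{(j)}$, where
\[
V_t^{(0)}=\G_{t,1}\Pi\Phi+\int_t^1\G_{t,\tau}r_{u_\tau}\dd\tau,\qquad
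V_t^{(j+1)}=\int_t^1\G_{t,\tau}\D_{u_\tau}V_\tau^{(j)}\dd\tau .
\]
Thus $V_t^{(j)}$ is an integral, against a positive measure of mass at most $2/j!$, of \emph{monomials}
\[
\G\,\D_{v_1}\G\cdots\D_{v_j}\G\,g_0,\qquad v_1,\dots,v_j\in\mathcal U,\quad g_0\in\{\Pi\Phi\}\cup\{r_v:v\in\mathcal U\}.
\]
Each heat factor has its own matrix $\Sigma$. Let $M_i^{(j)}(t)$ be the integral of the $H^i$ norms of these monomials. By \eqref{ops} and \eqref{heat}, $M_{s+2}^{(0)}\le\Lambda$ and
\begin{align*}
M_{s+1}^{(j+1)}(t)&\le C\int_t^1(\tau-t)^{-1/2}M_{s+1}^{(j)}(\tau)\dd\tau,\\
M_{s+2}^{(j+1)}(t)&\le C\int_t^1\min\big((\tau-t)^{-1},\bar k^2\big)M_{s+1}^{(j)}(\tau)\dd\tau .
\end{align*}
Iterating the first inequality gives $M_{s+1}^{(j)}\le\Lambda C^j/\sqrt{j!}$. The kernel in the second has integral $O(\log\bar k)$, so $M_{s+2}^{(j)}\le\Lambda C^j/\sqrt{j!}$ as well. The sum over $j$ is at most $\Lambda$, and the terms with $j>j_*:=\lceil\log(1/\eps)\rceil$ have negligible sum.

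In the remaining monomials, round the entries of each $\Sigma$ to a dyadic grid of mesh about $\exp(-\log^3(1/\eps))$. Then round the coordinates of the resulting vector to the same grid. A monomial changes in $H^{s+2}$ by at most $(C\bar k)^{j_*+C}$ times the mesh, which is negligible. Since the entries of $\Sigma$ are bounded, a rounded monomial is specified by $\Lambda$ bits. Put all nonzero rounded monomials in $\mathcal D$. This proves the claim for $V_t$, with a negligible remainder.

The difference quotient of $V$ is an average of vectors $(\A_v+\D_v)V_\tau+r_v$ with $v\in\mathcal U$. We have $\|\A_v+\D_v\|_{s+2\to s}\le C$. It thus suffices to add to $\mathcal D$ the nonzero vectors among the $r_v$ and the images of the rounded monomials under all $\A_v+\D_v$.

The proof for $\rho$ is the same, starting from $\G_{0,t}\Pi\varrho$ and using $\D_v^*$. By \eqref{ops}, every Sobolev index is lowered by one.
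\end{proof}

\begin{lemma}\label{lem:nets}
For every integer $k\ge1$ with $k^p\le\eps^{-2}$, there is a net system with radii
\[
\eta_1=\Lambda k^{-s-p/2},\qquad\eta_2=\Lambda k^{-s-1-p/2},
\]
whose size and construction time are at most $\exp(\Lambda k^p)$. Here $\Lambda$ does not depend on $k$.
\end{lemma}

\begin{proof}
Let $(f,i)$ be as in Lemma \ref{lem:dict}, and let $i'=\pm1$ be the index required for $f$ in \eqref{nets}. Then $i-i'=s$ for the forward quantities and $i-i'=s+1$ for the backward ones.

The vector $\Pi_kf$ has at most $C(kR)^p$ coordinates, each bounded by $\Lambda$. Round them to a grid of mesh $\eps^C$, fine enough to give an $H^{i'}$ error below $k^{i'-i-p/2}$. There are at most $\exp(\Lambda k^p)$ possible results.

The vector $(I-\Pi_k)(f-f')$ is a convex combination of $0$ and the vectors
\[
\pm\Lambda\,(I-\Pi_k)g/\|g\|_i,\qquad g\in\mathcal D .
\]
Each has $H^{i'}$ norm at most $\Lambda k^{i'-i}$. Draw $k^p$ of them independently, with the weights of the convex combination. Their average has mean square error at most $\Lambda^2k^{2(i'-i)}/k^p$ in the Hilbert norm $\|\cdot\|_{i'}$. So some average has error at most $\Lambda k^{i'-i-p/2}$. The number of possible averages is at most $(2|\mathcal D|+1)^{k^p}\le\exp(\Lambda k^p)$.

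Finally, $\|(I-\Pi_k)f'\|_{i'}\le\eps k^{i'-i}\le k^{i'-i-p/2}$. The net consists of all sums of a grid vector and an average, computed to precision $\eps^C$.
\end{proof}

\subsection{The running time}

We can now prove the upper bound.

\begin{theorem}\label{thm:upper}
For the models satisfying Assumption \ref{ass}, there is a deterministic training algorithm with running time
\[
\exp\Big(C\eps^{-p/(p+2s+1)}\log^C(1/\eps)\Big).
\]
It evaluates the coefficients at polynomially many points, and its output has polynomially many steps, both in terms of $1/\eps$.
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg} with the nets of Lemma \ref{lem:nets}. By Lemma \ref{lem:disc} and Proposition \ref{prop:prune}, the output satisfies
\[
J(u)-J^*\le\Lambda\big(\eps^2+k^{-(p+2s+1)}\big).
\]
Choose $k=\lceil(2\Lambda/\eps)^{1/(p+2s+1)}\rceil$. For small $\eps$, the error is at most $\eps$ and $k^p\le\eps^{-2}$.

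If the net system has size $Z$, there are at most $Z^5$ keys. Thus $|\mathcal W_\ell|\le\max(Z^5,|\mathcal U|)$. Each test multiplies at most $N$ exponentials of matrices whose dimension and norm are polynomial in $1/\eps$. This takes polynomial time at the required precision. Once the nets are listed, the total time is therefore $(Z/\eps)^C$. Since $Z\le\exp(\Lambda k^p)$, the result follows.
\end{proof}

\begin{corollary}\label{cor:analytic}
Suppose in addition that the bounds in Assumption \ref{ass}(a),(d) hold for derivatives of every order $j$, with $B^{j+1}j!$ in place of $B$. For these models there is a training algorithm with running time $\exp(C\log^C(1/\eps))$.
\end{corollary}

\begin{proof}
Choose $\chi$ with $j$th derivatives bounded by $C^{j+1}(j!)^2$. The Fourier coefficients of the truncated data at frequency $\kappa$ are then at most $\Lambda e^{-2c|\kappa|^{1/2}}$, for some $c>0$. The weight $e^{c|\kappa|^{1/2}}$ is submultiplicative. By Young's inequality, multiplication by $b$ has norm at most $\Lambda$ on $L^2$ with this Fourier weight. The energy inequality for \eqref{fb}, together with (c), bounds the weighted norms of $\rho_t$ and $V_t$ by $e^\Lambda$.

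Hence frequencies above some $k\le\Lambda$ contribute negligibly to $\rho_t$ and $V_t$. The same holds for their difference quotients, since $|t'-t|\ge h$. Passing to sufficiently accurate rational data changes these quantities by less than $\eps^2$ in the norms of \eqref{nets}. Rounding the remaining $\Lambda$ coordinates gives a net system of size $e^\Lambda$ with $\eta_1=\eta_2=\eps$. Now argue as in Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}
The output can be used directly as the weights of the network \eqref{net}. For controls that are constant on each time step, the usual strong Euler estimate shows that the objective of that network differs from \eqref{cost} by $O(N^{-1/2})$.
\end{remark}

\section{Hard examples}\label{sec:hard}

We now show that Theorem \ref{thm:upper} is optimal under ETH. Write $\alpha(G)$ for the largest size of an independent set in a graph $G$. We use three published results.
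\begin{itemize}
\item ETH asserts that 3-SAT needs time exponential in the number of variables. By the sparsification lemma \cite{ipz}, it implies that formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$.
\item The quasi-linear PCP theorem \cite{bs,dinur} and the linear-size reductions of \cite{py} give constants $d_0,\delta_0,c_0>0$ and a polynomial-time map with the following property. It sends a formula with $\nu$ clauses to a graph $G$ with $n=O(\nu\log^{c_0}\nu)$ vertices and maximum degree at most $d_0$, such that
\begin{equation}\label{gap}
\text{satisfiable}\ \Rightarrow\ \alpha(G)/n\ge\tfrac13,\qquad
\text{unsatisfiable}\ \Rightarrow\ \alpha(G)/n\le\tfrac13-\delta_0 .
\end{equation}
\item Let $M$ be the adjacency matrix of $G$ plus the identity. The Motzkin--Straus theorem \cite{ms} gives
\begin{equation}\label{MS}
y^\top My\ge\Big(\sum_jy_j\Big)^2\Big/\alpha(G)\qquad\text{for all }y\in[0,\infty)^n .
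\end{equation}
\end{itemize}

In this section $m\ge p$, and $C$ depends only on $p,s,d_0$ and the fixed function $\psi$ below. The integer $Q$ is a large constant to be chosen, and $n$ is large.

\begin{example}\label{ex1}
Let $G$ have vertices $1,\dots,n$ and maximum degree at most $d_0$. Let $\varsigma\in\{0,1\}$, and take
\[
\sigma=\varsigma I,\qquad X_0\sim\mathcal N(0,I),\qquad\Gamma=1,\qquad\Phi=0 .
\]
Put $d=\lceil n^{1/p}\rceil$, $l=\lceil\log n\rceil$ and $k=Qld$. Choose distinct points $z_j\in\{0,\dots,d-1\}^p$, and give vertex $j$ the frequency
\[
\kappa_j=ke_1+lz_j,\qquad\text{so that}\qquad k\le\kappa_{j,1}\le|\kappa_j|\le(1+\sqrt p/Q)k .
\]
Fix a smooth function $\psi:\R^p\to[0,1]$, computable in polynomial time, that is supported in $(0,1)^p$ and equals one at the centre. Set $\psi_j(u)=\psi(d\cdot(u_1,\dots,u_p)-z_j)$. These functions have disjoint supports and vanish at $u=0$. Define
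\[
\omega=\frac{k^{-s}}Q,\qquad
\tau=\begin{cases}2/k^2,&\varsigma=1,\\1/2,&\varsigma=0,\end{cases}\qquad
E=\omega^2k\tau,\qquad\phi_j(x)=\sqrt2\cos(\kappa_j\cdot x).
\]
The drift and the running cost are
\begin{align*}
b(x,u)&=-\omega k\,e_1\sum_j\psi_j(u)\frac{\sqrt2\sin(\kappa_j\cdot x)}{\kappa_{j,1}},\\
r(x,u)&=r^0(x,u)-\frac{2E}n\sum_j\psi_j(u),\qquad r^0(x,u)=\omega\sum_{i,j}M_{ij}\psi_i(u)\phi_j(x).
\end{align*}
For each $u$, at most $d_0+1$ terms in each sum are nonzero. Also $d\le k$ and $E\le\omega$. So all derivatives of $b$ and $r$ in $(x,u)$, up to order $s$, are bounded by $C/Q$. For large $Q$ the model satisfies Assumption \ref{ass}, except for (c) when $\varsigma=0$. Its coefficients can be evaluated in time polynomial in $n$ and the number of digits.
\end{example}

\begin{example}\label{ex2}
For $p\ge2$, modify Example \ref{ex1} by taking the drift $b+re_2$, no running cost, and the loss $\Phi(x)=x_2$. The same assumptions hold. The objective is again $\E\int_0^1r(X_t,u_t)\dd t$, now along the modified dynamics.
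\end{example}

For $u\in\mathcal K$, let $\mu_j(t)=\psi_j(u_t)$. Then $\mu_j\ge0$ and $\sum_j\mu_j\le1$. Set
\[
\lambda_j=\tfrac12\varsigma|\kappa_j|^2,\qquad K_\lambda f(t)=\int_0^te^{-\lambda(t-t')}f(t')\dd t',
\]
and define
\begin{equation}\label{F}
\mathcal Q=\frac1\tau\sum_{i,j}M_{ij}\int_0^1\mu_i\,K_{\lambda_j}\mu_j\dd t,\qquad
\zeta=\sum_j\int_0^1\mu_j\dd t,\qquad F(u)=3+n\mathcal Q-2\zeta .
\end{equation}
All terms of $\mathcal Q$ are nonnegative, and $F\ge1+n\mathcal Q$. We first show that $F$ encodes $\alpha(G)$, and then that $J$ encodes $F$.

\begin{lemma}\label{lem:F}
For $\varsigma\in\{0,1\}$,
\[
3-\Big(1+\frac CQ\Big)\frac{\alpha(G)}n\le\inf_{\mathcal K}F\le3-\frac{\alpha(G)}n .
\]
\end{lemma}

\begin{proof}
Write $\alpha=\alpha(G)$. We first prove
\begin{equation}\label{Qlow}
\mathcal Q\ge\frac{\zeta^2}{(1+C/Q)\alpha}.
\end{equation}
If $\varsigma=0$, the symmetry of $M$ gives $\mathcal Q=y^\top My$ with $y=\int_0^1\mu\dd t$, and \eqref{MS} applies.

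If $\varsigma=1$, let $\lambda=\max_j\lambda_j$, $y=\lambda K_\lambda\mu$ and $Y=\sum_jy_j$. Then $\mu=y+\dot y/\lambda$. By positivity, $K_{\lambda_j}\mu_j\ge K_\lambda\mu_j$. Hence
\[
\lambda\tau\mathcal Q\ge\int_0^1\mu^\top My\dd t=\int_0^1y^\top My\dd t+\frac{y(1)^\top My(1)}{2\lambda}
\ge\frac1\alpha\Big(\int_0^1Y^2\dd t+\frac{Y(1)^2}{2\lambda}\Big).
\]
Since $\zeta=\int_0^1Y\dd t+Y(1)/\lambda$, the Cauchy--Schwarz inequality bounds the last bracket below by $\zeta^2/(1+2/\lambda)$. As $\tau(\lambda+2)\le1+C/Q$, we obtain \eqref{Qlow}. Minimizing over $\zeta$ gives the lower bound on $F$.

For the upper bound, let $S$ be an independent set of size $\alpha$. Take a periodic control that spends a fraction $1/n$ of each period at a point where $\psi_j=1$, for each $j\in S$, and the remaining time at $0$. As the period tends to zero, $\mu_j$ converges weakly in $L^2(0,1)$ to $\mathbf 1_S(j)/n$. The operators $K_\lambda$ are compact, and $\int_0^1K_{\lambda_j}1\dd t\le\tau$. Thus $\zeta\to\alpha/n$, and $\mathcal Q$ tends to a limit that is at most $\alpha/n^2$.
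\end{proof}

The optimal value of $\mathcal Q$ is only of order $1/n$. For large $p$, a uniform bound on the nonlinear terms of $J$ would exceed this scale. We therefore bound those terms relative to $\mathcal Q$.

\begin{lemma}\label{lem:JF}
In both examples, for $\varsigma\in\{0,1\}$, all large $n$ and every $u\in\mathcal K$,
\[
\Big|\,3+\frac nEJ(u)-F(u)\Big|\le\frac CQF(u).
\]
\end{lemma}

\begin{proof}
Consider Example \ref{ex1} first. The coefficients have period $2\pi/l$ in every coordinate. By Poisson summation, the density of $X_0$ on the corresponding torus, relative to the uniform probability measure, is $1+O(e^{-l^2/2})$. So we may take $X_0$ uniform, at the price of an error $O(e^{-l^2/2})$ in $J$. For large $n$ this is below $E/(Qn)$. In this proof, inner products refer to the uniform measure, and $\|\cdot\|$ is the $L^2$ norm in space and time. The functions $\phi_j$ are orthonormal and have mean zero.

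Write the density of $X_t$ as $1+w$, and split $w=w^{(1)}+w^{(2)}$, where
\[
\partial_tw^{(1)}=\tfrac\varsigma2\Delta w^{(1)}-\nabla\cdot b,\qquad
\partial_tw^{(2)}=\tfrac\varsigma2\Delta w^{(2)}-\nabla\cdot(bw),
\]
with zero initial values. Let $v$ solve $-\partial_tv=\frac\varsigma2\Delta v+r^0$ with $v(1)=0$. Since $-\nabla\cdot b=\omega k\sum_j\mu_j\phi_j$,
\[
w^{(1)}=\omega k\sum_j(K_{\lambda_j}\mu_j)\,\phi_j,\qquad v=\omega\sum_j\big(K_{\lambda_j}^*(M\mu)_j\big)\phi_j .
\]
It follows that $\int_0^1\langle w^{(1)},r^0\rangle\dd t=E\mathcal Q$. Differentiating $\langle w^{(2)},v\rangle$ then gives
\begin{equation}\label{Jsplit}
J=E\Big(\mathcal Q-\frac{2\zeta}n\Big)+\int_0^1\langle bw,\nabla v\rangle\dd t .
\end{equation}

We claim that, for all $i,j$,
\begin{equation}\label{Kbound}
\|K_{\lambda_j}\mu_i\|_{L^2(0,1)}^2+\|K_{\lambda_j}^*\mu_i\|_{L^2(0,1)}^2\le C\tau\int_0^1\mu_iK_{\lambda_i}\mu_i\dd t .
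\end{equation}
For $\varsigma=0$, both terms on the left are at most $(\int\mu_i)^2=2\int\mu_iK_0\mu_i$. For $\varsigma=1$, the function $y=K_{\lambda_i}\mu_i$ satisfies $\mu_i=\dot y+\lambda_iy$, so $\int\mu_iy\ge\lambda_i\int y^2$. The same holds for $K_{\lambda_i}^*\mu_i$, by reversing time. This proves \eqref{Kbound} for $j=i$. The general case follows from
\[
K_{\lambda_j}=K_{\lambda_i}+(\lambda_i-\lambda_j)K_{\lambda_j}K_{\lambda_i},\qquad\|K_{\lambda_j}\|_{L^2\to L^2}\le1/\lambda_j,
\]
and the same identity for the adjoints, since $\lambda_i/\lambda_j\le C$.

The diagonal terms of $\mathcal Q$ sum to at most $\mathcal Q$, and the degrees are bounded. Hence \eqref{Kbound} gives
\begin{equation}\label{wv}
\|w^{(1)}\|+k^{-1}\|\nabla w^{(1)}\|+\|\nabla v\|\le C\omega k\tau\sqrt{\mathcal Q}.
\end{equation}
Next, $|b|\le C\omega$ and $|\nabla\cdot b|\le C\omega k\le C/Q$. The energy inequality for $w^{(2)}$, in the spatial $L^2$ norm, reads
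\[
\frac{\mathrm d}{\mathrm dt}\|w^{(2)}_t\|_{L^2}\le\tfrac12\|\nabla\cdot b\|_\infty\|w^{(2)}_t\|_{L^2}+\|\nabla\cdot(bw^{(1)}_t)\|_{L^2}.
\]
By Gronwall's inequality and \eqref{wv}, $\|w\|\le C\omega k\tau\sqrt{\mathcal Q}$. The last term in \eqref{Jsplit} thus has modulus at most
\[
C\omega(\omega k\tau)^2\mathcal Q=C\omega k\tau\,E\mathcal Q\le\frac CQE\mathcal Q .
\]
Since $1+n\mathcal Q\le F$, this proves the claim for Example \ref{ex1}.

In Example \ref{ex2}, the drift and its divergence obey the same bounds. The function $w^{(1)}$ acquires the additional term
\[
\omega\sum_j\kappa_{j,2}\big(K_{\lambda_j}(M\mu)_j\big)\sqrt2\sin(\kappa_j\cdot x).
\]
It is orthogonal to $r^0$, and by \eqref{Kbound} it obeys the bounds in \eqref{wv}. The rest of the proof is unchanged.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge p\ge1$ and $s\ge1$. Consider training algorithms for the models satisfying Assumption \ref{ass}.
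\begin{itemize}
\item[(i)] None runs in time polynomial in $1/\eps$, unless $\mathrm P=\mathrm{NP}$.
\item[(ii)] There is a constant $c$ such that, under ETH, none runs in time
\[
\exp\Big(O\big(\eps^{-p/(p+2s+1)}\log^{-c}(1/\eps)\big)\Big).
\]
\end{itemize}
Both statements hold already for $\sigma=I$, a standard Gaussian input, and $b,r$ with derivatives in $(x,u)$ up to order $s$ bounded by one. For $p\ge2$ they also hold with no running cost and a linear loss.
\end{theorem}

\begin{proof}
Fix a rational $\vartheta\in(0,\delta_0/30]$. Choose $Q$ so that the factors $C/Q$ in Example \ref{ex1} and Lemmas \ref{lem:F} and \ref{lem:JF} are at most $\vartheta$. Given a formula, construct the graph in \eqref{gap} and then either example with $\varsigma=1$. Graphs of bounded size are treated directly. Run the training algorithm with
\[
\eps=\vartheta E/n,
\]
and let $u$ be its output. Lemma \ref{lem:JF} gives $(1-\vartheta)F(u)\le(1+\vartheta)\inf F+\vartheta$. Since $\inf F\le3$, it follows that $0\le F(u)-\inf F\le14\vartheta$. By Lemma \ref{lem:F},
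\[
\big|F(u)-3+\alpha(G)/n\big|\le14\vartheta .
\]
For a step function, \eqref{F} is an explicit finite sum. It can be evaluated within $\vartheta/2$ in time polynomial in $n$ and the length of the output. By \eqref{gap}, this decides the formula.

We have $k\asymp n^{1/p}\log n$ and $\eps\asymp k^{-2s-1}/n$. So $1/\eps$ is polynomial in $n$, which proves (i). Moreover, $\eps^{-\beta}=O(n\log^pn)$ and $\log(1/\eps)\asymp\log n$. With $c=c_0+p+1$, an algorithm as in (ii) would decide the formula in time
\[
\nu^{O(1)}\exp\big(O(n/\log^{c_0+1}n)\big)=2^{o(\nu)},
\]
contrary to ETH.
\end{proof}

\begin{theorem}\label{thm:ode}
Let $m\ge p\ge1$ and $s\ge1$, and replace Assumption \ref{ass}(c) by $\sigma=0$. There is a constant $c$ such that, under ETH, no training algorithm for these Neural ODE models runs in time
\[
\exp\Big(O\big(\eps^{-p/(p+2s-1)}\log^{-c}(1/\eps)\big)\Big).
\]
\end{theorem}

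\begin{proof}
Repeat the preceding proof with $\varsigma=0$. Now $\eps=\vartheta E/n\asymp k^{1-2s}/n$, so that $\eps^{-p/(p+2s-1)}=O(n\log^pn)$.
\end{proof}

\begin{remark}
The reduction also applies to randomized algorithms that succeed with probability $2/3$. Polynomial time would then imply $\mathrm{NP}\subseteq\mathrm{BPP}$. For $p=m=1$, $s\ge2$ and $\varsigma=1$, Example \ref{ex1} satisfies Assumption 1 of \cite{sheng} with constants independent of the graph; its coercivity condition is vacuous for a bounded control set. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no backpropagation scheme, of whatever order, can reach the global optimum at a uniformly polynomial cost under that assumption alone. Some structural hypothesis, such as convexity, is needed.
\end{remark}

\begin{remark}
The examples explain the exponent. A $C^s$ drift perturbs the law at frequency $k$ at the rate $k^{1-s}$, and a $C^s$ cost reads the perturbation with weight $k^{-s}$. The noise erases it after a time $k^{-2}$. A hard instance spreads the weights over about $k^p$ values, which contributes a factor $k^{-p}$. Thus about $k^p$ binary choices become visible at accuracy $k^{-(p+2s+1)}$. Without noise the factor $k^{-2}$ is absent. We have not determined the optimal exponent for $m<p$, nor whether Theorem \ref{thm:ode} and Corollary \ref{cor:analytic} are sharp.
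\end{remark}

\end{document}
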